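\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\UU}{\mathbb U}
\newcommand{\F}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathrm{Err}}

\title{Nearly Sharp Stability of Mean Field Control with Common Noise\\ for Non-Lipschitz Controls with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean field control with common noise when the drift, the costs and the control all receive an approximation of the population distribution, with mean square Wasserstein error at most $\delta$. Dayan{\i}kl{\i}, Lauri\`ere and Zhang bounded the resulting change in the optimal cost over $V$-Lipschitz feedbacks, with a constant that diverges with $V$. We remove the Lipschitz constraint on the controls. If controls may remember past observations, the optimal cost changes by at most $C\sqrt\delta\log(1/\delta)$, where $C$ depends only on the data. This is sharp up to the logarithm. A single feedback comes this close to the unrestricted open-loop optimum against every such approximation, even one that reacts to the feedback. We assume Lipschitz data, a bounded drift, a running cost with bounded oscillation in the action, constant nonzero volatilities, and a non-anticipative approximation common to all agents. No convexity or differentiability is needed.
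\end{abstract}

\section{Introduction}

Mean field control (MFC) describes a large population of agents who cooperate to minimize a social cost \cite{CD}. Under a common noise the distribution of the population is random, and a good control has to react to it. In practice the control receives a histogram, a poll or a delayed measurement in place of the distribution, and one wants to know how much is lost.

Dayan{\i}kl{\i}, Lauri\`ere and Zhang \cite[Theorem 3.1]{DLZ} answer this question for feedbacks with a prescribed Lipschitz constant $V$. If the mean square error of the approximation is at most $\delta$, their argument shows that the optimal cost in this class moves by at most $C_V\sqrt\delta$. (The bound is printed as $C\delta$. Example 1 below shows that the square root is needed.) The constant comes from Gr\"onwall's lemma and grows at least exponentially in $V$. However, optimal feedbacks of nonconvex problems can be discontinuous, so approaching the true optimum may require $V\to\infty$, and the bound is then lost. It cannot be repaired one feedback at a time: a feedback that is optimal for the approximate problem can lose a fixed amount in the exact one, however small $\delta$ is (Example 2).

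This paper makes two contributions. First, we prove a stability bound of order $\sqrt\delta\log(1/\delta)$ in which no regularity constant of the controls appears. The benchmark is the infimum over all open-loop controls, and the exponent $1/2$ is optimal and independent of the dimension. Second, we construct one feedback that achieves this bound against all approximations of accuracy $\delta$. It reads only the agent's state and the past means of the approximate distribution. Our feedbacks thus have memory, which those of \cite{DLZ} do not. We also require a bounded drift, bounded oscillation of the running cost in the action, nonzero volatilities, and an approximation that is common to all agents.

The main new ingredient is a planning rule that revises its own past on dyadic time scales. Because any decision can be overwritten at the next scale, little is at stake in it, and an observation error does harm only if it is large enough to be charged to $\delta$.

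Section~\ref{sec:back} sets up the problem and Section~\ref{sec:sens} states the main theorem. Section~\ref{sec:method} constructs the feedback, and Section~\ref{sec:ex} contains the examples. Limitations and related work are discussed in Sections~\ref{sec:concl} and~\ref{sec:rel}.

\section{Background}\label{sec:back}

Fix $T>0$. The state space is $\R^d$, and the action space $\cA$ is a nonempty closed subset of a Euclidean space. The set $\mathcal P^2(\R^d)$ carries the Wasserstein distance $\cW_2$, and $\TV$ is the total variation distance.

We work on a product $\Omega^0\times\Omega^1$ of canonical spaces. The factor $\Omega^1$ carries $X_0\sim\mu_0\in\mathcal P^2(\R^d)$ and an independent $d$-dimensional Brownian motion $W$. The factor $\Omega^0$ carries a $d$-dimensional Brownian motion $W^0$ and an independent uniform variable $\xi$, which supplies any randomness used by the approximation. Put
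\[
\F^0_t=\sigma(\xi,W^0_s:s\le t),\qquad \F^1_t=\sigma(X_0,W_s:s\le t).
\]
We write $\E^1$ and $\Law$ for expectation and law on $\Omega^1$ with $\omega^0$ fixed. Thus $\Law(X_t)$ is the conditional law given the common randomness. Given $\sigma,\sigma_0\in\R$, set $B=\sigma_0W^0$.

\medskip
\noindent\textbf{Problem 1 (Exact MFC problem).} \textit{Over all $\cA$-valued, $(\F^0_t\otimes\F^1_t)$-progressive processes $\alpha$, minimize
\[
J(\alpha)=\E\Big[\int_0^Tf(t,X_t,\alpha_t,\mu_t)\,dt+g(X_T,\mu_T)\Big],
\]
where $dX_t=b(t,X_t,\alpha_t,\mu_t)\,dt+\sigma\,dW_t+dB_t$ and $\mu_t=\Law(X_t)$. The infimum is denoted by $J^*$.}

\medskip
\noindent\textbf{Standing assumption.} We have $\sigma\sigma_0\ne0$. The functions $b,f,g$ are $K$-Lipschitz in all their variables, $|b|\le K$, and $|f(t,x,u,\mu)-f(t,x,u',\mu)|\le K$ for all $u,u'\in\cA$.

\medskip
Unless otherwise stated, constants $C$ depend only on $K,T,d,\sigma,\sigma_0$.

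\begin{remark}
For compact $\cA$, the last condition follows from the Lipschitz property after enlarging $K$. For unbounded $\cA$, some condition of this kind is needed to keep $J^*$ finite.
\end{remark}

\section{Sensitivity without a Lipschitz bound on the controls}\label{sec:sens}

\subsection{Perturbed problem and main theorem}

\noindent\textbf{Problem 2 (Perturbed MFC problem).} \textit{A pair $(\alpha,\tilde\mu)$ consists of a control as in Problem 1 and an $(\F^0_t)$-progressive process $\tilde\mu$ with values in $\mathcal P^2(\R^d)$. Its state solves
\[
d\hat X_t=b(t,\hat X_t,\alpha_t,\tilde\mu_t)\,dt+\sigma\,dW_t+dB_t,\qquad\hat X_0=X_0 .
\]
With $\hat\mu_t=\Law(\hat X_t)$, its cost and its error are}
\begin{align*}
\tilde J(\alpha,\tilde\mu)&=\E\Big[\int_0^Tf(t,\hat X_t,\alpha_t,\tilde\mu_t)\,dt+g(\hat X_T,\tilde\mu_T)\Big],\\
\Err(\alpha,\tilde\mu)&=\E\Big[\int_0^T\cW_2(\tilde\mu_t,\hat\mu_t)^2dt+\cW_2(\tilde\mu_T,\hat\mu_T)^2\Big].
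\end{align*}
The terminal term in $\Err$ is needed, here as in \cite{DLZ}, because $\tilde\mu_T$ enters $g$.

Let $h=T/n$ and $t_k=kh$. A \emph{sampled feedback with $n$ steps} is a family $v$ of Borel maps $v_k:\R^d\times(\R^d)^k\to\cA$, $0\le k<n$. It \emph{generates} the pair $(\alpha,\tilde\mu)$ if
\[
\alpha_t=v_k(\hat X_{t_k},o_1,\dots,o_k)\quad\text{for }t\in[t_k,t_{k+1}),\qquad\text{where }o_k=\frac1h\int_{t_{k-1}}^{t_k}\!\int x\,\tilde\mu_t(dx)\,dt .
\]
Similarly, a Lipschitz feedback $v$ generates the pair if $\alpha_t=v(t,\hat X_t,\tilde\mu_t)$. The process $\tilde\mu$ may be chosen with full knowledge of $v$. A feedback of either kind generates exactly one pair with $\tilde\mu=\hat\mu$; for a sampled feedback it is built step by step. We write $J(v)$ for the cost of that pair.

\begin{theorem}\label{thm:main}
Under the standing assumption there is $C=C(K,T,d,\sigma,\sigma_0)$ such that the following holds for every $\delta\in(0,1/2]$.
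\begin{enumerate}
\item[(i)] There is a sampled feedback $v^\delta$, with fewer than $2/\delta$ steps, such that every pair generated by $v^\delta$ with $\Err\le\delta$ satisfies
\[
\tilde J(\alpha,\tilde\mu)\le J^*+C\sqrt\delta\log(1/\delta).
\]
\item[(ii)] Let $\UU$ consist of all sampled feedbacks and all Lipschitz feedbacks, with no bound on the Lipschitz constant. For each $v\in\UU$ let $(\alpha^v,\tilde\mu^v)$ be a pair generated by $v$ with $\Err\le\delta$, and let $\tilde J(v)$ be its cost. Then $\inf_\UU J=J^*$ and
\[
\Big|\inf_{v\in\UU}J(v)-\inf_{v\in\UU}\tilde J(v)\Big|\le C\sqrt\delta\log(1/\delta).
\]
If $\tilde J(v)\le\inf_\UU\tilde J+\epsilon$, then the control process $\alpha^v$ satisfies $J(\alpha^v)\le J^*+\epsilon+C\sqrt\delta\log(1/\delta)$.
\end{enumerate}
\end{theorem}

Part (i) is proved in Section~\ref{sec:method}. Part (ii) follows from it.

\begin{proof}[Proof of (ii)]
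Take any pair with $\Err\le\delta$, and use the same process $\alpha$ in Problem 1. We have $\cW_2(\mu_t,\tilde\mu_t)\le(\E^1|X_t-\hat X_t|^2)^{1/2}+\cW_2(\hat\mu_t,\tilde\mu_t)$, so Gr\"onwall's lemma gives $\E|X_t-\hat X_t|^2\le C\delta$. Hence
\begin{equation}\label{eq:easy}
|J(\alpha)-\tilde J(\alpha,\tilde\mu)|\le C\sqrt\delta .
\end{equation}
Together with (i), this gives $J^*-C\sqrt\delta\le\inf_\UU\tilde J\le J^*+C\sqrt\delta\log(1/\delta)$. Applying (i) to pairs with zero error and letting $\delta\to0$ gives $\inf_\UU J=J^*$. The last assertion follows from \eqref{eq:easy}.
\end{proof}

\begin{remark}
Since \eqref{eq:easy} holds for every pair, (ii) also holds for any larger class of non-anticipative feedbacks whose state equations have strong solutions.
\end{remark}

\subsection{Histograms and polls}

Suppose that $\tilde\mu$ is refreshed at the times $iT/N$, $0\le i\le N$, and kept constant in between. In the \emph{histogram} scheme, its new value is the image of $\hat\mu_{iT/N}$ under rounding to $N^{-1/2}\mathbb Z^d$. In the \emph{poll} scheme, it is the empirical measure of $N$ fresh independent samples from $\hat\mu_{iT/N}$, drawn using $\xi$. Under either scheme, each $v\in\UU$ generates a unique pair. Put $\delta_N=N^{-2/\max(d,4)}(1+\mathbf 1_{d=4}\log N)$.

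\begin{corollary}
For $N$ large enough, $|\inf_\UU\tilde J-J^*|\le CN^{-1/2}\log N$ in the histogram scheme. If $\mu_0$ has a finite moment of some order $q>4$, then $|\inf_\UU\tilde J-J^*|\le C\sqrt{\delta_N}\log N$ in the poll scheme, where $C$ also depends on $q$ and on this moment.
\end{corollary}

\begin{proof}
As $b$ is bounded, $\E\cW_2(\hat\mu_t,\hat\mu_s)^2\le C|t-s|$ for every control. So $\Err\le C/N$ for histograms. For polls, $\E^1|\hat X_t-B_t|^q$ is bounded uniformly. By \cite[Theorem 1]{FG}, the empirical measure of $N$ samples from a law with bounded $q$-th moment, $q>4$, has mean square $\cW_2$-error at most $C\delta_N$. So $\Err\le C\delta_N$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Method}\label{sec:method}

We now construct $v^\delta$. We take $T=1$, which affects only the constants. Let $n$ be the power of two in $[1/\delta,2/\delta)$, and set
\[
h=1/n,\qquad L=1+\log n,\qquad \|e\|^2=h\sum_{k=0}^{n-1}|e_k|^2\quad\text{for }e\in(\R^d)^n .
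\]
We write $\Delta W_k$ and $\Delta B_k$ for increments over $[t_k,t_{k+1}]$, and $\|\cdot\|_2$ for the norm of $L^2(\Omega^1)$.

The construction is driven by estimates $y_k\in h\mathbb Z^d$ of the common noise. A planner maintains an open-loop plan whose past it may rewrite at a price. A tracker, which cannot change its past, follows the plan. The tracker is then turned into a feedback. The $y_k$ are defined last, and until then they are arbitrary.

\medskip
\noindent\textbf{Plans.} For $1\le k\le n$, let $S_k$ be the set of $\cA$-valued $(\F^1_t)$-progressive processes on $[t_{k-1},t_k)\times\Omega^1$, modulo null sets. It is separable, with diameter at most $1$, for the metric
\[
\varrho_k(u,u')=\Big(\frac1h\E^1\int_{t_{k-1}}^{t_k}(|u_t-u'_t|\wedge1)^2dt\Big)^{1/2}.
\]
A \emph{plan} is an element $a=(a_1,\dots,a_n)$ of $\prod_kS_k$. For $G=(Z,\Lambda)\in L^2(\Omega^1;\R^d\times\R)$, representing a state and an accumulated cost, put
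\[
\Phi_k(G,u)=(b,f)\big(t_k,Z+y_k,u,\Law(Z+y_k)\big),\qquad
\Psi(G,w)=\E^1\big[\Lambda+g\big(Z+w,\Law(Z+w)\big)\big].
\]
Given $y=(y_0,\dots,y_{n-1})$, the \emph{guide} of a plan and its cost are defined by $G_0^a=(X_0,0)$ and
\[
G^a_{k+1}=G^a_k+\int_{t_k}^{t_{k+1}}\Phi_k\big(G^a_k,a_{k+1}(t)\big)\,dt+(\sigma\Delta W_k,0),\qquad F(a,y,w)=\Psi(G_n^a,w).
\]
We have $|\Phi_k(G,u)-\Phi_k(G,u')|\le C(|u-u'|\wedge1)$. Gr\"onwall's lemma therefore gives a constant $K_1\ge\max(1,2K)$ such that
\begin{align}
\|G_k^a-G_k^{a'}\|_2&\le K_1h\sum_{i\le k}\varrho_i(a_i,a_i'),\label{eq:G}\\
|F(a,y,w)-F(a',y',w')|&\le K_1\Big(h\sum_{i}\varrho_i(a_i,a_i')+h\sum_i|y_i-y'_i|+|w-w'|\Big).\label{eq:F}
\end{align}
Let $F^*$ be the infimum of $\E F(a,(B_{t_k})_{k<n},B_1)$ over random plans in which each $a_k$ is $\F^0_{t_k}$-measurable. Freezing $\omega^0$ in a control $\alpha$ of Problem 1 gives such a plan. The state part of its guide, shifted by $B_{t_k}$, is the Euler scheme for $X$ with the control left undiscretized. That scheme has $L^2$ error at most $C\sqrt h$, uniformly in $\alpha$. Hence
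\begin{equation}\label{eq:Fstar}
F^*\le J^*+C\sqrt h .
\end{equation}

\medskip
\noindent\textbf{Dyadic revisions.} For $1\le k<n$, let $\ell_k$ be the largest power of two dividing $k$. At time $k$, the planner may rewrite the entries of the plan with indices in $I_k$, at price $p_k$, where
\[
I_k=(k-3\ell_k,k]\cap\{1,\dots,n\},\qquad p_k=(\ell_kh)^2/\sqrt h .
\]
Let $N_k(a)$ be the set of plans that agree with $a$ outside $I_k$. The following result is the core of the paper. It is proved in Appendix~\ref{app:rev}.

\begin{proposition}\label{prop:rev}
There are a plan $a^{(0)}$ and plans $a^{(k)}\in N_k(a^{(k-1)})$, $1\le k<n$, with $a^{(k)}$ a function of $(y_0,\dots,y_k)\in(h\mathbb Z^d)^{k+1}$, that have the following property. Let $(w_k)_{k\le n}$ and $(y_k)_{k<n}$ be $(\F^0_{t_k})$-adapted, with
\[
w_0=y_0=0,\qquad w_{k+1}=w_k+\Delta B_k+h\theta_k,\qquad|\theta_k|\le K_1 .
\]
Put $e_k=w_k-y_k$ and $\cR=\{k:a^{(k)}\ne a^{(k-1)}\}$. Then
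\[
\E\Big[F(a^{(n-1)},y,w_n)+\frac14\sum_{k\in\cR}p_k\Big]\le F^*+C\Big(\sqrt h+\frac L{\sqrt h}\,\E\|e\|^2+h\sum_k\E|\theta_k|\Big).
\]
\end{proposition}

\medskip
\noindent\textbf{Tracking the plan.} We use the extremal shift rule of Krasovskii and Subbotin \cite{KS}, aimed at the current version of the guide. Fix a dense sequence in $\cA$. Define $Y_0=(X_0,0)$ and
\[
Y_{k+1}=Y_k+h\,\Phi_k(Y_k,u_k)+(\sigma\Delta W_k,0).
\]
Here $u_k(\omega^1)$ is the first term of the sequence that minimizes $u\mapsto\langle Y_k-G_k^{a^{(k)}},\Phi_k(Y_k,u)\rangle$ up to $h$. Thus $u_k$ is $\F^1_{t_k}$-measurable and depends on $y$ only through $y_0,\dots,y_k$. Also, $u_0$ is constant.

\begin{lemma}\label{lem:track}
For all $y\in(h\mathbb Z^d)^n$ and $w\in\R^d$,
\[
\Psi(Y_n,w)\le F(a^{(n-1)},y,w)+\frac14\sum_{k\in\cR}p_k+C\sqrt h .
\]
\end{lemma}

\begin{proof}
Let $G$ be the guide of the final plan $a^{(n-1)}$. Put $H_k=Y_k-G_k$ and $\Gamma_k=G_k^{a^{(k)}}-G_k$. By \eqref{eq:G}, a revision at a time $m>k$ moves the guide at time $k$ by at most $3K_1\ell_mh$, and it does so only if $k\in I_m$. Therefore
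\[
h\sum_{k<n}\|\Gamma_k\|_2\le C\sum_{m\in\cR}(\ell_mh)^2=C\sqrt h\sum_{m\in\cR}p_m .
\]
By the choice of $u_k$, for every $u\in\cA$,
\[
\langle H_k,\Phi_k(Y_k,u_k)-\Phi_k(Y_k,u)\rangle\le h+C|\Gamma_k| .
\]
Moreover $|\Phi_k(Y_k,u)-\Phi_k(G_k,u)|\le C(|H_k|+\|H_k\|_2)$. The noise cancels in $H_{k+1}-H_k$, so expanding the square gives
\[
\|H_{k+1}\|_2^2\le(1+Ch)\|H_k\|_2^2+Ch\|\Gamma_k\|_2+Ch^2 .
\]
Hence $\|H_n\|_2^2\le C\sqrt h\,(\sqrt h+\sum_\cR p_m)$. Since $\Psi(\cdot,w)$ is Lipschitz on $L^2$, Young's inequality completes the proof.
\end{proof}

\medskip
\noindent\textbf{From the tracker to a feedback.} Let $Y'_k$ be the state part of $Y_k$, and let $\nu_k=\Law(Y_k'+y_k)$. Given Borel maps $\varphi_k:\R^d\to\cA$, define
\begin{equation}\label{eq:model}
(\beta_k,\lambda_k)(z)=(b,f)\big(t_k,z+y_k,\varphi_k(z),\nu_k\big),\qquad
\bar Z_{k+1}=\bar Z_k+h\beta_k(\bar Z_k)+\sigma\Delta W_k,\quad \bar Z_0=X_0 .
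\end{equation}
Each $\lambda_k$ is the sum of a $K$-Lipschitz function and a function bounded by $K$. So, for square integrable $Z,Z'$,
\begin{equation}\label{eq:lambda}
|\E^1\lambda_k(Z)-\E^1\lambda_k(Z')|\le C\,(\cW_2+\TV)(\Law\, Z,\Law\, Z').
\end{equation}

\begin{lemma}\label{lem:pure}
The maps $\varphi_k$ can be chosen, depending only on $y_0,\dots,y_k$, so that for all $k$
\[
\cW_2(\Law\,\bar Z_k,\Law\, Y_k')\le h,\qquad
|\E^1\lambda_k(\bar Z_k)-\E^1f(t_k,Y'_k+y_k,u_k,\nu_k)|\le Ch .
\]
\end{lemma}

\begin{proof}
Take $\varphi_0=u_0$. For $k\ge1$ the law of $Y_k'$ has no atoms. Partition $\R^d$ into cubes of diameter $r$. Split each cube $O$ into Borel sets $O_u$, indexed by the countably many values $u$ of $u_k$, such that
\[
\mathbb P^1(Y_k'\in O_u)=\mathbb P^1(Y'_k\in O,\ u_k=u).
\]
Set $\varphi_k=u$ on $O_u$. The laws of $(Y_k',\varphi_k(Y_k'))$ and $(Y_k',u_k)$ can then be coupled with equal actions and with states at distance at most $r$. After one Gaussian step, the two state laws are within $Cr/\sqrt h$ in total variation. Markov kernels contract $\TV$, so $\TV(\Law\,\bar Z_k,\Law\, Y_k')\le Cnr/\sqrt h$.

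Both $|\bar Z_k|$ and $|Y_k'|$ are at most $|X_0|+K+|\sigma|\sup_t|W_t|$, which is square integrable. Hence the $\cW_2$ distance also tends to $0$ with $r$, uniformly in $k$ and $y$. For $r$ small enough, the first bound holds, and the second follows from \eqref{eq:lambda} and the coupling.
\end{proof}

We can now define the feedback. Set $y_0=0$. The values $y_0,\dots,y_{k-1}$ determine $\bar Z_k$, and we put
\[
y_k=\big(o_k-\E^1\bar Z_k\big)\text{ rounded to }h\mathbb Z^d,\qquad v^\delta_k(x,o_1,\dots,o_k)=\varphi_k(x-y_k).
\]
There are countably many histories $(y_0,\dots,y_k)$, so each $v_k^\delta$ is Borel.

\medskip
\noindent\textbf{Performance of the feedback.} The maps $\varphi_k$ have no regularity, and the agents evaluate them at slightly wrong points. The next lemma, proved in Appendix~\ref{app:shift}, shows that the idiosyncratic noise absorbs this error.

\begin{lemma}\label{lem:shift}
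On $\Omega^1$, let $\bar Z$ solve the recursion in \eqref{eq:model} with Borel drifts $|\beta_k|\le K'$. Let $Z(t)$ be an adapted process with $Z(0)=X_0$ such that $Z(t)-\sigma W_t$ is $K'$-Lipschitz in $t$. Suppose that $Z_k=Z(t_k)$ satisfies
\[
Z_{k+1}=Z_k+h\beta_k(Z_k+e_k)+h\zeta_k+\sigma\Delta W_k,
\]
where the $e_k$ are deterministic and $e_0=0$. Put
\[
D_k=\cW_2(\Law\, Z_k,\Law\,\bar Z_k),\qquad D'_k=\TV\big(\Law(Z_k+e_k),\Law\,\bar Z_k\big).
\]
Assume that, for some numbers $\eta_k\ge0$, almost surely
\[
\E^1\big[|\zeta_k|^8\,\big|\,X_0\big]^{1/8}\le c_k:=K'\big(\sqrt h+|e_k|+\eta_k+D_k+D_k'\big).
\]
Then, with $C=C(K',d,\sigma)$,
\[
D_n+h\sum_{k<n}c_k\le C\Big(L\sqrt h+L\|e\|+h\sum_{k<n}\eta_k\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $(\alpha,\tilde\mu)$ be generated by $v^\delta$, with $\Err\le\delta$. Define
\[
w_k=\E^1\hat X_{t_k}-\E^1\bar Z_k,\qquad e_k=w_k-y_k,\qquad Z_k=\hat X_{t_k}-w_k .
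\]
The sequences $w$ and $y$ are adapted and start at $0$. Also $w_{k+1}=w_k+\Delta B_k+h\theta_k$, where
\[
\theta_k=\E^1\Big[\frac1h\int_{t_k}^{t_{k+1}}b(t,\hat X_t,\alpha_t,\tilde\mu_t)\,dt-\beta_k(\bar Z_k)\Big],\qquad|\theta_k|\le2K .
\]
Put $\eta_k=h^{-1}\int_{t_k}^{t_{k+1}}\big(\cW_2(\tilde\mu_t,\hat\mu_t)+|B_t-B_{t_k}|\big)dt$. For $k\ge1$ we have $e_k=\E^1\hat X_{t_k}-o_k+O(h)$. The mean of a measure is $1$-Lipschitz for $\cW_2$, and $|\E^1\hat X_t-\E^1\hat X_s|\le K|t-s|+|B_t-B_s|$. Since $h\le\delta$, Jensen's inequality gives
\begin{equation}\label{eq:e}
\E\|e\|^2\le C\delta,\qquad h\sum_k\E\eta_k\le C\sqrt\delta .
\end{equation}

Now fix $\omega^0$. On $[t_k,t_{k+1})$ the action is $\varphi_k(Z_k+e_k)$. Let
\[
(\pi_k,\pi_k')=\frac1h\int_{t_k}^{t_{k+1}}(b,f)(t,\hat X_t,\alpha_t,\tilde\mu_t)\,dt-(\beta_k,\lambda_k)(Z_k+e_k).
\]
We have $Z_k+e_k+y_k=\hat X_{t_k}$. By Lemma~\ref{lem:pure}, $\cW_2(\hat\mu_{t_k},\nu_k)\le|e_k|+D_k+h$. The Lipschitz property of $b$ and $f$ then gives
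\[
\E^1\big[|(\pi_k,\pi_k')|^8\,\big|\,X_0\big]^{1/8}\le C\big(\sqrt h+|e_k|+\eta_k+D_k\big).
\]
Moreover $|\theta_k|\le\E^1|\pi_k|+CD_k'$. So Lemma~\ref{lem:shift} applies, for a suitable $K'\le C$, with
\[
Z(t)=\hat X_t-B_t-\int_0^t\theta_{\lfloor s/h\rfloor}\,ds,\qquad\zeta_k=\pi_k-\theta_k .
\]
In addition $|\theta_k|+\E^1|\pi'_k|\le Cc_k$. Integrating over $\omega^0$ and using \eqref{eq:e}, we get
\begin{equation}\label{eq:c}
\E\Big[D_n+h\sum_k(c_k+|\theta_k|)\Big]\le CL\sqrt\delta .
\end{equation}

By \eqref{eq:lambda} and Lemma~\ref{lem:pure}, the $\E^1$-expected running cost of step $k$ differs from that of the tracker by at most $Chc_k$. Since $\hat X_1=Z_n+w_n$, the terminal costs differ by at most $C(D_n+h+\cW_2(\tilde\mu_1,\hat\mu_1))$. Hence
\[
\tilde J(\alpha,\tilde\mu)\le\E\Psi(Y_n,w_n)+CL\sqrt\delta .
\]
Finally, Lemma~\ref{lem:track}, Proposition~\ref{prop:rev}, \eqref{eq:Fstar}, \eqref{eq:e} and \eqref{eq:c} give
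\[
\E\Psi(Y_n,w_n)\le J^*+C\big(\sqrt h+L\delta/\sqrt h+L\sqrt\delta\big).
\]
The result follows because $\delta/2<h\le\delta$ and $L\le C\log(1/\delta)$.
\end{proof}

\section{Examples}\label{sec:ex}

In both examples $d=1$, $\cA=\R$, $b=0$ and $\mu_0=\mathcal N(0,1)$. For every control, $\hat\mu_t=\mathcal N(B_t,1+\sigma^2t)$. Fix $r>0$ and put $\delta=(T+1)r^2$.

\medskip
\noindent\textbf{Example 1: The exponent is optimal.} Take $f=0$ and $g(x,\mu)=\int z\,\mu(dz)$. Let $\tilde\mu_t$ be $\hat\mu_t$ translated by $r$. Then $\Err=\delta$, and for every control $J=0$ while $\tilde J=r=\sqrt{\delta/(T+1)}$. So no bound of order $o(\sqrt\delta)$ holds, for any class of controls. Adding unused coordinates gives the same conclusion in every dimension.

\medskip
\noindent\textbf{Example 2: Individual feedbacks are not uniformly stable.} Take $f(t,x,u,\mu)=|u|\wedge1$ and $g=0$, so that $J^*=0$. Let $s(\mu)$ be the standard deviation of $\mu$, which is $1$-Lipschitz for $\cW_2$. Let $\tilde\mu_t$ be Gaussian with mean $B_t$ and standard deviation $s(\hat\mu_t)+r$. Again $\Err=\delta$. The Lipschitz feedback
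\[
v(t,x,\mu)=\frac{s(\mu)-\sqrt{1+\sigma^2t}}r-1
\]
has $\tilde J(v)=0$ and $J(v)=T$. This is why the last assertion of Theorem~\ref{thm:main} concerns the process $\alpha^v$ and not the map $v$. By contrast, the map $v^\delta$ is nearly optimal in both problems.

\section{Conclusion and limitations}\label{sec:concl}

\noindent\textbf{Conclusion.} Under the standing assumption, and for feedbacks with memory, a common approximation of the distribution costs at most a constant times its root mean square error, up to a logarithm. No regularity of optimal feedbacks is involved, and the controller needs to know only the size of the error.

\medskip
\noindent\textbf{Limitations.} We do not prove a $V$-independent bound within the memoryless class of \cite{DLZ}, and we do not know whether the logarithm is necessary. The estimate of \cite{DLZ} for fixed $V$ also covers unbounded Lipschitz drifts, vanishing volatilities, and approximations that depend on the representative agent's own noise, as in an interacting $N$-particle system. Ours does not. Finally, $v^\delta$ is defined through a dynamic program over plans, and we make no claim that it can be computed efficiently.

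\section{Related work}\label{sec:rel}

The closest result is \cite[Theorem 3.1]{DLZ}, from which we take the perturbed problem. In discrete time, Bayraktar, B\"auerle and Kara \cite{BBK} prove regret bounds for discounted mean field problems in which the distribution is aggregated or subsampled, without restricting the policies a priori. Demirci, Kara and Y\"uksel \cite{DKY} study perturbations of the observation channel in discrete-time partially observed control. In continuous time, the difficulty is that a loss of the order of the observation error cannot be afforded at every step. Pradhan, Selk and Y\"uksel \cite{PSY} obtain robustness to near-Brownian driving noise through Lipschitz near-optimal policies.

A different question is the rate at which the value of the fully observed $N$-particle problem converges. We refer to \cite{DDJ,CDJM,LT}, and to Munoz \cite{Mu}, who obtains the optimal rate on the torus for $\cW_1$-Lipschitz costs and $d\ge2$, also with common noise. There the controller sees its own system exactly, so these results do not treat erroneous observations. We are not aware of an earlier bound of order $\delta^{1/2-o(1)}$ against arbitrary adapted errors for the unrestricted nonconvex problem.

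Several of our tools are classical. Guides and the extremal shift come from \cite{KS}, and Averboukh \cite{Av} adapted the extremal shift to mean field problems. Sampling as a protection against measurement errors appears in \cite{CLRS}. Switching only when the gain exceeds a margin is the hysteresis idea of adaptive control \cite{MMG}. Lemma~\ref{lem:pure} is a purification argument in the spirit of \cite{DWW}. Lemma~\ref{lem:shift} is a regularization by noise estimate, related to \cite{Da,GL}, and it uses Peyre's inequality \cite{Pe}. To our knowledge, the dyadic revision scheme and Proposition~\ref{prop:rev} are new.

\begin{thebibliography}{99}\small
\bibitem{Av} Y. Averboukh. Krasovskii--Subbotin approach to mean field type differential games. arXiv:1802.00487.
\bibitem{BBK} E. Bayraktar, N. B\"auerle, A. D. Kara. Finite approximations for mean field type multi-agent control and their near optimality. arXiv:2211.09633.
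\bibitem{CD} R. Carmona, F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I--II}. Springer, 2018.
\bibitem{CDJM} A. Cecchin, S. Daudin, J. Jackson, M. Martini. Quantitative convergence for mean field control with common noise and degenerate idiosyncratic noise. arXiv:2409.14053.
\bibitem{CLRS} F. H. Clarke, Yu. S. Ledyaev, L. Rifford, R. J. Stern. Feedback stabilization and Lyapunov functions. \emph{SIAM J. Control Optim.} 39, 2000.
\bibitem{DDJ} S. Daudin, F. Delarue, J. Jackson. On the optimal rate for the convergence problem in mean field control. \emph{J. Funct. Anal.} 287, 2024.
\bibitem{Da} A. M. Davie. Uniqueness of solutions of stochastic differential equations. \emph{Int. Math. Res. Not.}, 2007.
\bibitem{DLZ} G. Dayan{\i}kl{\i}, M. Lauri\`ere, J. Zhang. Deep learning for population-dependent controls in mean field control problems with common noise. arXiv:2306.04788.
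\bibitem{DKY} Y. E. Demirci, A. D. Kara, S. Y\"uksel. Sensitivity to information channel and model perturbations in partially observable stochastic control. arXiv:2508.10658.
\bibitem{DWW} A. Dvoretzky, A. Wald, J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Ann. Math. Statist.} 22, 1951.
\bibitem{FG} N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{GL} L. Galeati, C. Ling. Stability estimates for singular SDEs and applications. \emph{Electron. J. Probab.} 28, 2023.
\bibitem{KS} N. N. Krasovskii, A. I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{LT} M. Lauri\`ere, M. Talbi. Convergence rates for path-dependent mean field control: from discrete to continuous time. arXiv:2612.27279.
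\bibitem{MMG} A. S. Morse, D. Q. Mayne, G. C. Goodwin. Applications of hysteresis switching in parameter adaptive control. \emph{IEEE Trans. Automat. Control} 37, 1992.
\bibitem{Mu} S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062.
\bibitem{Pe} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 1489--1501, 2018.
\bibitem{PSY} S. Pradhan, Z. Selk, S. Y\"uksel. Robustness of optimal controlled diffusions with near-Brownian noise via rough paths theory. arXiv:2310.09967.
\end{thebibliography}

\appendix
\section{Proofs of the results in Section~\ref{sec:method}}

\subsection{Proof of Proposition~\ref{prop:rev}}\label{app:rev}

We first define the values of the revision problem with exact observations. Put $U_n=F$. For a plan $a$, $y\in(\R^d)^k$ and $w\in\R^d$, define backwards
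\begin{align*}
Q_k(a,y,w)&=\E\,U_{k+1}\big(a,(y,w),w+\Delta B_k\big),&&0\le k<n,\\
U_k(a,y,w)&=\min\Big\{Q_k(a,y,w),\ p_k+\inf_{a'\in N_k(a)}Q_k(a',y,w)\Big\},&&1\le k<n .
\end{align*}
By induction, $Q_k$ and $U_k$ satisfy \eqref{eq:F} in $(a,y)$ and are $2K_1$-Lipschitz in $w$. Since $a\in N_k(a)$,
\begin{equation}\label{eq:sandwich}
\inf_{N_k(a)}Q_k\le U_k(a)\le\inf_{N_k(a)}Q_k+p_k .
\end{equation}
Here and below, omitted arguments $(y,w)$ are the same in all terms. Fix any plan $a^{(0)}$.

\medskip
\noindent\emph{Step 1: The initial value.} Let $a$ be a random plan as in the definition of $F^*$. Start from $a^{(0)}$, and at each odd time $k$ write in the entries $a_i$, $i\in I_k$. Each such revision costs $h^{3/2}$, and the final plan agrees with $a$ except in its last entry. By the recursion and \eqref{eq:F},
\begin{equation}\label{eq:Q0}
Q_0(a^{(0)},0)\le F^*+\sqrt h+K_1h .
\end{equation}

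\medskip
\noindent\emph{Step 2: Little is at stake in each decision.} Fix $1\le k<n$ and write $\ell=\ell_k$. Note that $k+\ell\le n$. Call $k$ \emph{exceptional} if $k=n-\ell$ and $\ell h<\sqrt h$. Write $a\sim a'$ if the two plans agree outside $(k-3\ell,k+\ell]$. We claim that, if $k$ is not exceptional,
\begin{equation}\label{eq:stake}
|Q_m(a)-Q_m(a')|\le4K_1p_k\qquad\text{whenever }a\sim a'\text{ and }k\le m<k+\ell .
\end{equation}
If $\ell h\ge\sqrt h$, then $\ell h\le p_k$, and the claim follows from the Lipschitz bound.

Otherwise $k\le n-3\ell$. One of $k+\ell$ and $k+3\ell$, say $k'$, is an odd multiple of $2\ell$. We have $k'<n$ because $4\ell$ divides $n$. The interval $(k'-6\ell,k']$ contains $(k-3\ell,k+\ell]$, so $a\sim a'$ implies $N_{k'}(a)=N_{k'}(a')$. By \eqref{eq:sandwich},
\[
|U_{k'}(a)-U_{k'}(a')|\le p_{k'}=4p_k .
\]
This bound passes from $U_{m+1}$ to $Q_m$ by averaging. It passes from $Q_m$ to $U_m$ because writing the same entries into $I_m$ in two plans preserves $\sim$. This proves \eqref{eq:stake}.

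\medskip
\noindent\emph{Step 3: The stakes vary slowly with $w$.} We claim that there is a constant $c>0$ with the following property. If $k$ is not exceptional, $\ell=\ell_k\ge8$ and $a'\in N_k(a)$, then the function $\gamma(w)=Q_k(a,y,w)-Q_k(a',y,w)$ satisfies
\begin{equation}\label{eq:slow}
|\gamma(w)-\gamma(w')|\le p_k/8\qquad\text{whenever }|w-w'|\le r_k:=c\sqrt{\ell_kh}.
\end{equation}
Put $j=\ell/8$, so that $\ell_{k+j}=j$ and $p_{k+j}=p_k/64$. Let $R(a,\cdot,\cdot)=\inf_{N_{k+j}(a)}Q_{k+j}$. For $0<i<j$ we have $\ell_{k+i}\le j/2$, hence $I_{k+i}\subset I_{k+j}$. So revisions at the times $k+i$ do not change $R$. Backward induction from \eqref{eq:sandwich} at time $k+j$ now gives
\[
0\le Q_k(a,y,w)-\E R\big(a,(y,w+B_{t_0},\dots,w+B_{t_{j-1}}),w+B_{t_j}\big)\le p_k/64 .
\]
The same holds for $a'$. Thus $|\gamma(w)-\E\Theta(w+B)|\le p_k/64$, where $\Theta=R(a)-R(a')$ is viewed as a function of the path on $[0,t_j]$.

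By \eqref{eq:stake} with $m=k+j$, we have $|\Theta|\le4K_1p_k$. Also, $\Theta$ is $2K_1h$-Lipschitz in each of the path values at $t_0,\dots,t_{j-1}$. Consider the path $w+B_t+(t/t_j)(w'-w)$. It has the same endpoint as $w'+B$ and stays within $|w-w'|$ of it. By the Cameron--Martin theorem, its law is within $C|w-w'|/\sqrt{jh}$ of the law of $w+B$ in total variation. Since $jh\le p_k/\sqrt{\ell h}$, we obtain
\[
|\gamma(w)-\gamma(w')|\le\frac{p_k}{32}+Cp_k\frac{|w-w'|}{\sqrt{\ell h}} .
\]
This proves \eqref{eq:slow}.

\medskip
\noindent\emph{Step 4: The rule.} Let $M\ge1$ be a constant, fixed in Step 5, and put $m_k=\lceil\ell_k/(ML)\rceil\le\ell_k$. Let $\hat y_k$ be the average of the $y_i$ over the window $k-m_k<i\le k$. Write $y_{<k}=(y_0,\dots,y_{k-1})$ and $a=a^{(k-1)}$. Choose $a'\in N_k(a)$ minimizing $Q_k(\cdot,y_{<k},\hat y_k)$ up to $p_k/8$. Set
\[
a^{(k)}=\begin{cases}a'&\text{if }Q_k(a,y_{<k},\hat y_k)-Q_k(a',y_{<k},\hat y_k)>p_k/2,\\ a&\text{otherwise.}\end{cases}
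\]
Define the regret, with $Q_k$ and $U_k$ evaluated at $(y_{<k},w_k)$, by
\[
\rho_k=Q_k(a^{(k)})+\tfrac14p_k\mathbf 1_{k\in\cR}-U_k(a).
\]
Suppose that $k$ is not exceptional, $\ell_k\ge8$ and $|\hat y_k-w_k|\le r_k$. We show that $\rho_k\le0$. At $(y_{<k},w_k)$, \eqref{eq:slow} gives $Q_k(a')\le\inf_{N_k(a)}Q_k+p_k/4$.
\begin{itemize}
\item If the plan is revised, \eqref{eq:slow} also gives $Q_k(a')\le Q_k(a)-3p_k/8$. So $Q_k(a')+p_k/4$ is below both terms in the definition of $U_k(a)$.
\item If the plan is kept, then $Q_k(a)\le Q_k(a')+5p_k/8\le\inf_{N_k(a)}Q_k+7p_k/8$. So $U_k(a)=Q_k(a)$.
\end{itemize}

For every non-exceptional $k$, \eqref{eq:sandwich} and \eqref{eq:stake} give $\rho_k\le Cp_k$. Those with $\ell_k<8$ therefore contribute at most $Cnh^{3/2}=C\sqrt h$. For exceptional $k$, the Lipschitz bound gives $\rho_k\le C\ell_kh$. There is at most one exceptional time for each dyadic $\ell<h^{-1/2}$, so these times also contribute at most $C\sqrt h$. Hence
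\begin{equation}\label{eq:regret}
\sum_k\rho_k\le C\sqrt h+C\sum_kp_k\mathbf 1\{|\hat y_k-w_k|>r_k\}.
\end{equation}

\medskip
\noindent\emph{Step 5: Paying for large errors.} If $|\hat y_k-w_k|>r_k$, then either $|w_i-w_k|>r_k/2$ for some $i$ in the window, or the average of the $|e_i|$ over the window exceeds $r_k/2$.

Consider the first event. The window spans a time $(m_k-1)h\le\ell_kh/(ML)$. For $M$ large, the drift $\theta$ moves $w$ by at most $r_k/4$ during this time. By the reflection principle, the event then has probability at most $Ce^{-c'ML}$ for a constant $c'>0$. Fix $M$ so large that this is at most $Ch$. As $\sum_kp_k\le h^{-1/2}$, these events contribute at most $C\sqrt h$ to the expectation of \eqref{eq:regret}.

On the second event, the average of $|e_i|\mathbf 1\{|e_i|>r_k/4\}$ over the window is at least $r_k/4$. Therefore
\[
p_k\le\frac{4p_k}{r_km_k}\sum_{k-m_k<i\le k}|e_i|\mathbf 1\{|e_i|>r_k/4\},\qquad\text{and}\qquad\frac{4p_k}{r_km_k}\le CL\sqrt h\,r_k .
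\]
Windows with the same value of $\ell_k$ are disjoint. For fixed $i$, the sum of $r_k\mathbf 1\{r_k<4|e_i|\}$ over the windows containing $i$ is thus dominated by a geometric series, and is at most $C|e_i|$. So these events contribute at most $CL\sqrt h\sum_i|e_i|^2$. Altogether,
\begin{equation}\label{eq:total}
\sum_k\E\rho_k\le C\sqrt h+CLh^{-1/2}\,\E\|e\|^2 .
\end{equation}

\medskip
\noindent\emph{Step 6: Summation.} The increment $\Delta B_k$ is independent of $\F^0_{t_k}$. By the Lipschitz bounds, for $0\le k<n$,
\[
\E U_{k+1}(a^{(k)},y_{<k+1},w_{k+1})\le\E Q_k(a^{(k)},y_{<k},w_k)+K_1h\,\E|e_k|+2K_1h\,\E|\theta_k| .
\]
Summing over $k$ and using the definition of $\rho_k$ gives
\[
\E\Big[F(a^{(n-1)},y,w_n)+\frac14\sum_{k\in\cR}p_k\Big]\le Q_0(a^{(0)},0)+\sum_k\E\rho_k+Ch\sum_k\E(|e_k|+|\theta_k|).
\]
We conclude with \eqref{eq:Q0}, \eqref{eq:total} and $h\sum_k|e_k|\le\sqrt h+h^{-1/2}\|e\|^2$. \qed

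\subsection{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

By scaling we take $\sigma=1$. Extend $\bar Z$ to continuous time with drift $\beta_k(\bar Z_k)$ on $[t_k,t_{k+1})$. In Steps 1 and 2 we condition on $X_0=x$ and write $\E$ for the conditional expectation. All bounds are uniform in $x$.

Let $P_\tau$ be the Brownian semigroup. For a bounded Borel function $\psi$, put
\[
\psi^*_\tau=\big(P_\tau|\psi|^{4/3}\big)^{3/4},\qquad[\psi]_t=\psi_t^*(x),\qquad\text{so that}\quad[\psi_\tau^*]_t=[\psi]_{t+\tau}.
\]
The drifts are bounded, so the Girsanov densities have bounded moments of every positive and negative order. H\"older's inequality then gives, for $Z$ and likewise for $\bar Z$,
\begin{equation}\label{eq:gir}
\big(\E|\psi(Z(t))|^{8/7}\big)^{7/8}\le C[\psi]_t,\qquad[\psi]_t\le C\big(\E|\psi(Z(t))|^2\big)^{1/2}.
\end{equation}
H\"older's inequality applied to the Gaussian kernel gives
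\begin{equation}\label{eq:heat}
|\nabla^mP_\tau\psi(z+z')|\le C\tau^{-m/2}\psi_\tau^*(z)\qquad\text{for }m\le2,\ |z'|\le(1+2K')\sqrt\tau .
\end{equation}

\medskip
\noindent\emph{Step 1: Shifting the law of $\bar Z_l$.} Put $s_0=\sqrt h$, and $s_l=\sqrt h+|e_l|(L+t_l^{-1/2})$ for $l\ge1$. Let $\chi$ be bounded and Borel, and let $\tilde\chi=|\chi|+|\chi(\cdot+e_l)|$. We claim that
\begin{equation}\label{eq:sh}
|\E\chi(\bar Z_l+e_l)-\E\chi(\bar Z_l)|\le Cs_l[\tilde\chi]_{t_l}.
\end{equation}
Since $e_0=0$, we may assume $l\ge1$. Let $\psi=\chi(\cdot+e_l)-\chi$. By \eqref{eq:heat}, for $m=0,1$,
\[
|\nabla^mP_\tau\psi|\le C\tau^{-m/2}\min(1,|e_l|/\sqrt\tau)\,\tilde\chi_\tau^* .
\]
Apply It\^o's formula to $P_{t_l-t}\psi(\bar Z(t))$ and use \eqref{eq:gir}. This gives
\[
|\E\psi(\bar Z_l)|\le C[\tilde\chi]_{t_l}\Big(\frac{|e_l|}{\sqrt{t_l}}+\int_0^1\min\Big(\frac1{\sqrt\tau},\frac{|e_l|}\tau\Big)d\tau\Big).
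\]
Splitting the integral at $\tau=h$ proves \eqref{eq:sh}.

\medskip
\noindent\emph{Step 2: A Duhamel estimate.} Let $A_k$ be the essential supremum over $x$ of
\[
\sup\big\{|\E\psi(Z_k)-\E\psi(\bar Z_k)|:\psi\text{ bounded and Borel},\ [\psi]_{t_k}\le1\big\}.
\]
It is finite by \eqref{eq:gir}, and $A_0=0$. Fix $k\ge1$, and put $\tau_l=t_k-t_l$ and $\psi_l=P_{\tau_l}\psi$. We treat two normalizations of $\psi$ together, for $l<k$:
\begin{itemize}
\item[(a)] $[\psi]_{t_k}\le1$, with $\kappa_l=\tau_l^{-1/2}$ and $\Pi_l=\kappa_l\psi^*_{\tau_l}$;
\item[(b)] $\psi\in C_c^\infty$ and $[\nabla\psi]_{t_k}\le1$, with $\kappa_l=1$ and $\Pi_l=(\nabla\psi)^*_{\tau_l}$.
\end{itemize}
In both cases $[\Pi_l]_{t_l}\le\kappa_l$. By \eqref{eq:heat},
\begin{equation}\label{eq:der}
|\nabla\psi_l(z+z')|+\sqrt{\tau_l}\,|\nabla^2\psi_l(z+z')|\le C\Pi_l(z)\qquad\text{for }|z'|\le(1+2K')\sqrt{\tau_l}.
\end{equation}
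Write
\[
\E\psi(Z_k)-\psi_0(x)=\sum_{l<k}\E\big[\psi_{l+1}(Z_{l+1})-\psi_l(Z_l)\big],
\]
and do the same for $\bar Z$. By It\^o's formula, \eqref{eq:gir} and \eqref{eq:heat}, each term of either sum is at most $Ch\kappa_l$ in absolute value. We use this bound when $l\in\{0,k-1\}$, where it is at most $C\sqrt h$. We also use it when $|e_l|>\sqrt{\tau_l}$, where it is at most $Ch\kappa_l|e_l|/\sqrt{\tau_l}$.

Consider any other $l$. We have $|\zeta_l|\le2K'$ and $\kappa_{l+1}\le2\kappa_l$. By \eqref{eq:der} and \eqref{eq:gir}, removing $h\zeta_l$ from $Z_{l+1}$ changes the $l$-th term by at most
\[
Ch\,\E\big[|\zeta_l|\,\Pi_{l+1}(Z_{l+1})\big]\le Ch\kappa_lc_l .
\]
After integrating out $\Delta W_l$, what remains is $\E[\psi_l(Z_l+h\beta_l(Z_l+e_l))-\psi_l(Z_l)]$. Put
\[
\chi(z)=\psi_l(z+h\beta_l(z))-\psi_l(z).
\]
By the Hessian bound in \eqref{eq:der}, the remaining expectation is within $Ch\kappa_l|e_l|/\sqrt{\tau_l}$ of $\E\chi(Z_l+e_l)$. The $l$-th term for $\bar Z$ is exactly $\E\chi(\bar Z_l)$. The gradient bound gives $\tilde\chi\le Ch\Pi_l$. So, by the definition of $A_l$ and by \eqref{eq:sh},
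\[
|\E\chi(Z_l+e_l)-\E\chi(\bar Z_l)|\le Ch\kappa_l(A_l+s_l).
\]
Summing over $l$, we obtain
\begin{equation}\label{eq:duh}
|\E\psi(Z_k)-\E\psi(\bar Z_k)|\le C\sqrt h+Ch\sum_{l<k}\kappa_l\Big(A_l+c_l+s_l+\frac{|e_l|}{\sqrt{t_k-t_l}}\Big).
\end{equation}

\medskip
\noindent\emph{Step 3: Closing the estimate.} Put $\mathcal E=L(\sqrt h+\|e\|)$. By the Cauchy--Schwarz inequality,
\[
h\sum_{l<n}s_l\le C\mathcal E,\qquad h\sum_{l<k}\frac{|e_l|}{\sqrt{t_k-t_l}}\le C\mathcal E .
\]
We use Peyre's inequality \cite{Pe} in the following form. If $\mu,\nu\in\mathcal P^2(\R^d)$ and $|\int\psi\,d(\mu-\nu)|\le A\|\nabla\psi\|_{L^2(\mu)}$ for all $\psi\in C_c^\infty$, then $\cW_2(\mu,\nu)\le2A$. (Indeed, by the Riesz representation theorem, the curve $(1-s)\mu+s\nu$ solves a continuity equation with speed at most $A/\sqrt{1-s}$.)

Combine this inequality with case (b) of \eqref{eq:duh} and the second bound in \eqref{eq:gir}, and then average over $x$ using the convexity of $\cW_2^2$. This gives
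\begin{equation}\label{eq:D}
D_k\le C\mathcal E+Ch\sum_{l<k}(A_l+c_l),\qquad k\le n .
\end{equation}
Testing with $|\chi|\le1$ and using \eqref{eq:sh} gives $D_k'\le C(A_k+s_k)$. Case (a) of \eqref{eq:duh} bounds $A_k$. By the definition of $c_k$, the numbers $x_k=A_k+c_k$, $k<n$, therefore satisfy
\[
x_k\le Cz_k+Ch\sum_{l<k}\frac{x_l}{\sqrt{t_k-t_l}},\qquad z_k=\mathcal E+\eta_k+s_k+h\sum_{l<k}\frac{|e_l|}{t_k-t_l}.
\]
Exchanging the order of summation shows that $h\sum_kz_k\le C(\mathcal E+h\sum_k\eta_k)$. Multiply the inequality for $x_k$ by $he^{-\lambda t_k}$ and sum over $k$. Since
\[
h\sum_{m\ge1}e^{-\lambda mh}(mh)^{-1/2}\le\sqrt{\pi/\lambda},
\]
the convolution term is absorbed by the left side when $\lambda$ is a large enough constant. Hence $h\sum_kx_k\le C(\mathcal E+h\sum_k\eta_k)$. Together with \eqref{eq:D} for $k=n$, this proves the lemma. \qed

\end{document}
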